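# The Interaction Order Required for Efficient Prediction in Transformed Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirano and Yajima showed that tapered kriging of a transformed Gaussian Matérn field is asymptotically as accurate as the conditional expectation, provided the transformation is smooth enough. We ask how much nonlinearity restores this conclusion for rougher transformations. A predictor has order $k$ if it is a sum of arbitrary functions of at most $k$ values of the underlying Gaussian field each. We determine the least order that is asymptotically efficient for every transformation with a square integrable derivative. For smoothness $\nu$ in dimension $d$, it is $\lfloor\nu\rfloor+1$ at a missing site of a cubic lattice and $\binom{\lfloor\nu\rfloor+d}{d}$ for Poisson sites. Below this order the loss of efficiency is unbounded for some transformation with derivative between 1 and 2. On the lattice, for each $k<\nu$ and transformations whose Hermite tail decays at least polynomially, we give a necessary and sufficient condition for efficiency. For Poisson sites and $1<\nu<2$ we find the exact error exponent of each order in predicting a threshold exceedance.

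*Key words*: Covariance tapering, Disjunctive kriging, Hermite polynomials, Infill asymptotics, Interaction order, Transformed random field

## 1 Introduction

Skewed or nonnegative spatial data are often modeled as $Z(s)=T(Y(s))$, where $Y$ is a Gaussian random field. The optimal predictor of such a field is a nonlinear function of all the observations jointly. Nevertheless, Hirano and Yajima (2012), extending Furrer et al. (2006), proved that the best linear unbiased predictor (BLUP) and its tapered version attain the optimal mean squared error (MSE) asymptotically. They assumed that $Y$ has a Matérn covariance with smoothness $\nu$ and that the Hermite coefficients $\alpha_j$ of $T$ decay quickly.

Bevilacqua and Araya (2026) weakened this assumption for the BLUP. For $\nu>1$ their sufficient condition is $\sum_j\alpha_j^2j!\,j^\nu<\infty$. They also showed that the BLUP is inefficient for $T(x)=x+\epsilon|x|$ when $d=1$ and $\nu=3/2$. So the theorem of Hirano and Yajima cannot be extended to all Lipschitz transformations while the predictor stays linear.

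One may hope to extend it by allowing a little nonlinearity. Disjunctive kriging (Matheron 1976) uses a sum of arbitrary functions of single observations. The next steps are functions of pairs, triples and so on, as in the functional analysis of variance (Stone 1994) and multiple-point geostatistics (Guardiano and Srivastava 1993). Sums of functions of at most $k$ observations include polynomials of degree $k$ in the data, averages of nonlinear $k$-point predictors, and sums of regression trees of depth $k$ that split on single observations.

In this paper we determine how far this extension can go. No fixed order works for all $\nu$, and the order needed depends on the geometry of the sites as well as on $\nu$. For example, if $d=3$ and $\nu=5/2$, triples suffice on a lattice, whereas Poisson sites require interactions among ten observations. We are not aware of earlier infill lower bounds for any order $k\ge2$.

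The spectral comparison behind the works above (Stein 1993) treats the case $k=1$, where each Hermite degree gives a linear kriging problem. For $k\ge2$ one has to exclude cancellation among about $n^k$ overlapping and almost collinear function spaces, where $n$ is the sample size. We do so by two inequalities for symmetric tensors.

Section 2 defines the predictors and the sampling schemes. Section 3 states the results and gives examples. Section 4 concludes. All proofs are in Appendices A–D.

## 2 Spatial prediction of finite order

Let $\{Y(s),s\in\mathbb R^d\}$ be a stationary Gaussian field with mean 0, variance 1 and Matérn spectral density
$$f(\lambda)=A(\alpha^2+|\lambda|^2)^{-\nu-d/2},\qquad \alpha,\nu>0 .$$
Let $T=\sum_{j\ge0}\alpha_jH_j$ be nonconstant and square integrable under $N(0,1)$, where $H_j$ is the $j$-th Hermite polynomial. Put
$$b_j=\alpha_j^2j!,\qquad t(N)=\sum_{j>N}b_j,\qquad \Psi(u)=\sum_{j\ge1}b_j\min(1,ju).$$
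We write $T\in W^{1,2}$ if $\sum_j jb_j<\infty$. This means that $T$ has a square integrable weak derivative, and the sum equals $E[T'(Y(0))^2]$. For $L\ge1$, Fubini's theorem gives
$$\sum_{j\ge1}b_j\min\{1,(j/N)^L\}=LN^{-L}\int_0^Nx^{L-1}t(x)\,dx. \tag{1}$$

Let $D$ be the closed unit ball. We predict $Z(0)=T(Y(0))$ from $n$ distinct sites in $D\setminus\{0\}$. For a set $S$ of sites write $Y_S=(Y(s))_{s\in S}$. A *predictor of order $k$* is a sum
$$\sum_{|S|\le k}g_S(Y_S)$$
of square integrable terms. Let $M_k$ be the infimum of the MSE over these predictors. The functions $g_S$ may depend on $T$, the covariance and the sites, and the sets $S$ need not be near the target.

A function of the values of $Z$ on $S$ is a function of $Y_S$. Hence lower bounds on $M_k$ apply to predictors based on $Z$. In particular, $M_1$ is a lower bound for the BLUP with any taper. If $T$ is injective, observing $Z$ is the same as observing $Y$. Otherwise our upper bounds refer to observations of $Y$, as does the optimal predictor of Hirano and Yajima.

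Let $\sigma^2$ be the kriging variance of $Y(0)$ from all sites, and put
$$\delta_k^2=\min_{|S|\le k}\operatorname{var}(Y(0)\mid Y_S).$$
By equation (7) of Hirano and Yajima (2012), the conditional expectation has MSE $M_\infty=\sum_jb_j\{1-(1-\sigma^2)^j\}$. Applying this formula also to the best set $S$, we have
$$(1-e^{-1})\Psi(\sigma^2)\le M_\infty\le\Psi(\sigma^2),\qquad M_\infty\le M_k\le\Psi(\delta_k^2). \tag{2}$$

For asymptotic results we shrink a fixed configuration.

**Sampling condition:** The set $X\subset\mathbb R^d\setminus\{0\}$ has finitely many points in each bounded set. The sites are $X_h=hX\cap D$, and $\operatorname{dist}(s,X_h)\to0$ as $h\to0$ for every $s\in D$.

The *lattice design* is $X=\mathbb Z^d\setminus\{0\}$. In the *Poisson design*, $X$ is a Poisson process of unit intensity independent of $Y$, and all MSEs are conditional on $X$. It satisfies the sampling condition almost surely, since $\operatorname{dist}(x,X)=o(|x|)$ by the Borel–Cantelli lemma. In both designs $n\asymp h^{-d}$.

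Order $k$ is called *asymptotically efficient* for $T$ if $M_k/M_\infty\to1$ as $h\to0$.

## 3 Efficiency of finite order in transformed random fields

### 3.1 A bound for arbitrary sites

The first result limits what can be gained by combining all sets of $k$ sites instead of using the best one.

**Theorem 1** There is a constant $C=C(k,d,\nu,\alpha)$ with the following property. Take any $n$ sites in $D\setminus\{0\}$, and let $q$ be the least distance between two points among the sites and the target. Then, for every $T$,
$$\tfrac12\,t\big(C\delta_k^{-2}\log(2n/q)\big)\le M_k\le\Psi(\delta_k^2).$$

For a threshold indicator, $t(N)\asymp N^{-1/2}$ (Lemma C.1). In that case $M_k$ lies between constant multiples of $\delta_k/\sqrt{\log(2n/q)}$ and $\delta_k$.

### 3.2 Main results

Put $m=\lfloor\nu\rfloor$, and let $\Pi_m$ be the polynomials on $\mathbb R^d$ of degree at most $m$. Define $\kappa$ as the least size of a set $S\subset X$ such that every $p\in\Pi_m$ vanishing on $S$ also vanishes at 0.

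**Theorem 2** Suppose that the sampling condition holds. Then $m+1\le\kappa\le\binom{m+d}{d}$. The lattice design attains the lower value, and the Poisson design attains the upper value almost surely.

(a) If $k\ge\kappa$, order $k$ is asymptotically efficient for every $T\in W^{1,2}$. Moreover, $M_k\le CM_\infty$ for all small $h$ and all square integrable $T$, where $C$ does not depend on $T$.

(b) If $1\le k<\kappa$, there is a continuously differentiable $T$ with $1\le T'\le2$ such that $\limsup_{h\to0}M_k/M_\infty=\infty$. Moreover, $M_k/M_\infty\to\infty$ for every indicator $T(x)=1\{x>c\}$.

The next two theorems quantify the loss below the critical order.

**Theorem 3** Consider the lattice design and let $1\le k<\nu$.

(a) For each integer $L\ge1$ and all small $h$,
$$\tfrac34\,t(Ch^{-2k})\le M_k\le C_L\Big[M_\infty+\sum_{j\ge1}b_j\min\{1,(jh^{2k})^L\}\Big],$$
where the constants do not depend on $T$.

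(b) If $t(N)\asymp N^{-\beta}$ for some $\beta>0$, then $M_k\asymp h^{2\min(k\beta,\nu)}$.

(c) Suppose that $t(N)=O(N^{-\epsilon})$ for some $\epsilon>0$. Then order $k$ is asymptotically efficient for $T$ if and only if
$$\sum_{j>N}\alpha_j^2j!=o(N^{-\nu/k})\qquad\text{as }N\to\infty .$$

Thus, on the lattice, interactions of order $k$ divide the required smoothness of the transformation by exactly $k$.

**Theorem 4** Consider the Poisson design with $1<\nu<2$ and $1\le k\le d$. Put $\tau=\nu-1$ and
$$\gamma_k=\nu-\tau\prod_{l=1}^{k-1}\frac{\tau(d-l)}{\tau(d-l)+d}.$$
Then $\delta_k/h^{\gamma_k}$ and its reciprocal are bounded in probability as $h\to0$. If $t(N)=N^{-\beta+o(1)}$ with $0<\beta\le1$, then
$$M_k=h^{2\beta\gamma_k+o_P(1)},\qquad M_\infty=h^{2\beta\nu+o_P(1)}.$$

Here $\gamma_k<\nu$ and $\kappa=d+1$. So for these transformations every order below the critical one loses a power of the sample size.

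We give three examples. Their Hermite tails are derived in Lemma C.1.

EXAMPLE 1 (A threshold exceedance). Let $T(x)=1\{x>c\}$. Then $M_\infty\asymp h^\nu$, while on the lattice $M_k\asymp h^k$ for $k<\nu$. For $\nu=3/2$, Table 1 lists the exponent of $h$ in $M_k$.

Table 1: Error exponents for a threshold exceedance when $\nu=3/2$.

| Design | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| Lattice, any $d$ | 1 | 3/2 | 3/2 | 3/2 |
| Poisson, $d=2$ | 1 | 7/5 | 3/2 | 3/2 |
| Poisson, $d=3$ | 1 | 11/8 | 83/56 | 3/2 |

EXAMPLE 2 (A kink). Let $T(x)=x+\epsilon|x|$ with $0<\epsilon<1$, so that $t(N)\asymp N^{-3/2}$. On the lattice with noninteger $\nu$, Theorems 2 and 3 show that order $k$ is asymptotically efficient if and only if $k>2\nu/3$. The parameters $k=1$, $\nu=3/2$ in the example of Bevilacqua and Araya lie on the boundary of this region.

EXAMPLE 3 (An increasing transformation with polynomial loss). Let
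$$T(x)=\frac32x+\sum_{i\ge1}\frac{\sin(2^ix)}{4i^22^i}.$$
Then $1\le T'\le2$ and $t(N)=N^{-1+o(1)}$. The observations of $Z$ determine those of $Y$, and $M_\infty\asymp h^{2\nu}$. However, $M_k=h^{2k+o(1)}$ on the lattice for every $\nu$ and every $k<\nu$. In the setting of Theorem 4, $M_k=h^{2\gamma_k+o_P(1)}$.

Remark 1. The sets that attain $\gamma_k$ in Appendix D use $k$ different distance scales. Each new site is much farther away than the previous one, and is chosen so that the affine hull of the set passes very near the target.

Remark 2. The lower bounds concern sums. A nonlinear function applied after summation, as in lognormal kriging, generally produces a predictor of order $n$.

## 4 Conclusion and future studies

The efficiency theorem of Hirano and Yajima extends to all of $W^{1,2}$ exactly when interactions of order $\kappa$ are allowed. Below that order, no choice of taper, weights or component functions avoids an unbounded loss for some increasing bi-Lipschitz transformation.

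The exact exponents for Poisson sites remain open when $\nu\ge2$ or $\beta>1$. Our upper bounds also treat $T$ and the covariance as known, so the cost of estimating the component functions remains to be studied.

## Appendix A: Two inequalities for symmetric tensors

Let $\mathcal H$ be the real Gaussian Hilbert space of $Y$. Write $y_s=Y(s)$ and $V_S=\operatorname{span}\{y_s:s\in S\}$. Let $\mathcal H^{\odot j}$ be the symmetric tensors, with the norm inherited from $\mathcal H^{\otimes j}$. Products denote symmetrized tensor products. Then $\|FG\|\le\|F\|\|G\|$ and $\langle u_1\cdots u_j,x^j\rangle=\prod_i\langle u_i,x\rangle$. The powers $x^j$ with $x\in V$ span $V^{\odot j}$. For $E_p\in(y_0^\perp)^{\odot p}$,
$$\Big\|\sum_py_0^{j-p}E_p\Big\|^2=\sum_p\binom jp^{-1}\|E_p\|^2. \tag{A.1}$$

The $j$-th Wiener chaos is isometric to $\mathcal H^{\odot j}$, with $H_j(y_0)/\sqrt{j!}$ corresponding to $y_0^j$. The square integrable functions of $Y_S$ correspond to $\bigoplus_jV_S^{\odot j}$ (Janson 1997, Chapters 2–4). Minimizing in each chaos separately gives
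$$M_k=\sum_{j\ge1}b_je_{j,k},\qquad e_{j,k}=\operatorname{dist}^2\Big(y_0^j,\ \sum_{|S|\le k}V_S^{\odot j}\Big). \tag{A.2}$$
As in (2),
$$1-(1-\sigma^2)^j\le e_{j,k}\le\min(1,j\delta_k^2). \tag{A.3}$$

Call $g_1,\dots,g_J\in\mathcal H$ a *$k$-cover* if $\langle g_a,y_0\rangle=1$ for all $a$ and every $V_S$ with $|S|\le k$ is orthogonal to some $g_a$. Its *cost* is $B=\sum_a\|g_a\|^2$.

**Lemma A.1.** *If there is a $k$-cover of cost $B$, then $e_{j,k}\ge1-(2B/j)^2$ for $j>2B$. In particular, $e_{j,k}\ge3/4$ for $j>4B$, and $M_k\ge\frac34t(4B)$.*

*Proof.* Put $v_a=g_a-y_0$. Then $v_a\perp y_0$ and $\sum_a\|v_a\|^2=B-J$, so $j>2J$. Define
$$P=y_0^{j-2J}\prod_{a=1}^J(y_0+v_a)(y_0-v_a).$$
If $x\in V_S$ and $|S|\le k$, one factor of $\langle P,x^j\rangle$ vanishes. Hence $P\perp V_S^{\odot j}$. Since $\langle P,y_0^j\rangle=1$, we have $e_{j,k}\ge\|P\|^{-2}$.

Now $P=\sum_{p=0}^J(-1)^py_0^{j-2p}E_{2p}$, where $E_{2p}=\sum_{a_1<\dots<a_p}v_{a_1}^2\cdots v_{a_p}^2$ has norm at most $(B-J)^p/p!$. Use (A.1), the bound $\binom j{2p}\ge(j-2J)^{2p}/(2p)!$ and $(2p)!\le4^p(p!)^2$. This gives
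$$\|P\|^2\le\sum_{p\ge0}\Big(\frac{2B-2J}{j-2J}\Big)^{2p}\le\sum_{p\ge0}\Big(\frac{2B}j\Big)^{2p}=\frac1{1-(2B/j)^2}.\qquad\square$$

**Lemma A.2.** *Suppose that each of the $n$ observations has conditional variance at least $\eta>0$ given the others. Then, for $j\ge k$,*
$$1-e_{j,k}\le(4n^2j/\eta)^{k(k+1)/2}(1-\delta_k^2)^j .$$

*Proof.* Regard symmetric tensors over the span of the observations as homogeneous polynomials in the $n$ variables $y_s$. In degree $j$ use the Fock norm $\|F\|_*^2=j!\|F\|^2$. Let $D_g$ be the derivation with $D_gx=\langle g,x\rangle$ for $x\in\mathcal H$. Its adjoint is multiplication by $g$, and $D_g(gF)=gD_gF+\|g\|^2F$. Therefore
$$\|D_gF\|_*\le\sqrt j\,\|g\|\|F\|_*,\qquad\|gF\|_*\ge\|g\|\|F\|_*. \tag{A.4}$$
The second bound is the linear case of Bombieri's inequality (Beauzamy et al. 1990).

The partial derivative $\partial_s=\partial/\partial y_s$ equals $D_g$, where $g$ is the dual basis vector of $y_s$. Here $\|g\|^2$ is the reciprocal of the conditional variance of $y_s$, so it is at most $1/\eta$. Thus $\partial_S=\prod_{s\in S}\partial_s$ has norm at most $(j/\eta)^{|S|/2}$ in degree $j$.

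Let $s\in S$. On polynomials in the variables of $S$, $\partial_s$ equals $D_{g'}$, where $g'$ is the projection of $g$ on $V_S$. Since $\|g'\|\ge\langle g',y_s\rangle=1$, its adjoint is bounded below by 1 by (A.4). Hence $\partial_s$, and so $\partial_S$, has a right inverse of norm at most 1 on these polynomials.

Suppose that each monomial of $F$ involves at most $l\le k$ variables. If $|S|=l$, then $\partial_SF$ involves only the variables of $S$. So there is $F_S\in V_S^{\odot j}$ with
$$\partial_SF_S=\partial_SF,\qquad\|F_S\|\le(j/\eta)^{l/2}\|F\|.$$
We have $\partial_SF_{S'}=0$ for distinct sets of size $l$. Therefore each monomial of $F'=F-\sum_{|S|=l}F_S$ involves at most $l-1$ variables. With $a=n\sqrt{j/\eta}\ge1$,
$$\sum_{|S|=l}\|F_S\|\le a^l\|F\|,\qquad\|F'\|\le(1+a^l)\|F\|.$$

Iterating from $l=k$ down to 1, we write any $F\in\sum_{|S|\le k}V_S^{\odot j}$ as $\sum_SF_S$ with
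$$\sum_S\|F_S\|\le\prod_{l=1}^k(1+a^l)\,\|F\|\le(2a)^{k(k+1)/2}\|F\|.$$
Each term satisfies $|\langle F_S,y_0^j\rangle|\le(1-\delta_k^2)^{j/2}\|F_S\|$. The assertion follows because $1-e_{j,k}$ is the supremum of $\langle F,y_0^j\rangle^2$ over such $F$ of norm 1. □

## Appendix B: Properties of the Matérn field

The use of bump functions and polynomial reproduction below is standard in kernel interpolation (see Wendland 2005).

For real $\varphi\in C_c^\infty(\mathbb R^d)$, the spectral representation and Fourier inversion give a vector $g[\varphi]\in\mathcal H$ with
$$\langle g[\varphi],y_s\rangle=\varphi(s),\qquad\|g[\varphi]\|^2=(2\pi)^{-2d}\int|\hat\varphi|^2/f .$$
With $c_0=(2\pi)^{-2d}/A$, a change of variables gives
$$r^{2\nu}\|g[\varphi(\cdot/r)]\|^2=c_0\int|\hat\varphi(\omega)|^2(\alpha^2r^2+|\omega|^2)^{\nu+d/2}d\omega. \tag{B.1}$$
As $r\to0$, this converges to $|\varphi|_\nu^2:=c_0\int|\hat\varphi(\omega)|^2|\omega|^{2\nu+d}d\omega$.

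Fix $\chi\in C_c^\infty$ supported in the open unit ball, with $\chi(0)=1$. For polynomials $p$ of bounded degree and $0<r\le1$, (B.1) and the equivalence of norms in finite dimension give
$$\|g[p\,\chi(\cdot/r)]\|\le Cr^{-\nu}\sup_{|s|\le r}|p(s)|. \tag{B.2}$$
If $\varphi(0)=1$ and $\varphi$ vanishes on $S$, the Cauchy–Schwarz inequality gives
$$\operatorname{dist}(y_0,V_S)\ge1/\|g[\varphi]\|. \tag{B.3}$$

**Lemma B.1.** *For $p\in\Pi_m$ and $\epsilon>0$ there is $\psi\in C_c^\infty$ with $\psi(0)=1$ and $|p\psi|_\nu<\epsilon$.*

*Proof.* If $p$ is homogeneous of degree $l$, then $|p\chi(\cdot/R)|_\nu=R^{l-\nu}|p\chi|_\nu$. For $l<\nu$ this tends to 0 as $R\to\infty$. For $l=\nu$ the norm is constant, but the contribution of $\{|\omega|>a\}$ tends to 0 for each $a>0$.

Hence, for every $p\in\Pi_m$, the functions $p\chi(\cdot/R)$ tend weakly to 0 for the Hilbert norm $|\cdot|_\nu$. By Mazur's lemma, some finite convex combination has norm below $\epsilon$. Let $\psi$ be the same combination of the functions $\chi(\cdot/R)$. □

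**Lemma B.2.** *If a finitely supported signed measure $\mu$ annihilates $\Pi_m$, then $\|\int y_{hx}\,\mu(dx)\|\le C_\mu h^\nu$.*

*Proof.* We have $|\hat\mu(\omega)|\le C\min(1,|\omega|^{m+1})$ and $m+1>\nu$. Therefore
$$\int|\hat\mu(h\lambda)|^2f(\lambda)\,d\lambda\le Ah^{2\nu}\int|\hat\mu(\omega)|^2|\omega|^{-2\nu-d}d\omega,$$
and the last integral is finite. □

**Lemma B.3.** *Under the sampling condition, the assertions about $\kappa$ in Theorem 2 hold, and $\sigma\asymp\delta_k\asymp h^\nu$ for $k\ge\kappa$.*

*Proof.* Suppose a nonzero polynomial $p$ of degree $l$ vanishes on $X$. Then $h^lp(\cdot/h)$ vanishes on $X_h$ and converges uniformly on $D$ to the leading form of $p$. By the sampling condition that form vanishes on $D$, which is impossible. So the evaluations at points of $X$ span the dual of $\Pi_m$, and $\kappa\le\dim\Pi_m=\binom{m+d}d$.

For any $m$ or fewer nonzero points, a product of at most $m$ affine functions vanishes on them and not at 0. Hence $\kappa\ge m+1$. The lattice points $e_1,2e_1,\dots,(m+1)e_1$, where $e_1$ is the first coordinate vector, give equality.

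In the Poisson design, almost surely, the evaluations at 0 and at any $\dim\Pi_m-1$ points of $X$ are linearly independent. Indeed, their determinant is a nonzero polynomial in these points. Thus $\kappa=\dim\Pi_m$.

On a set attaining $\kappa$ there are weights $w_x$ with $p(0)=\sum_x w_xp(x)$ for all $p\in\Pi_m$. Lemma B.2 gives $\sigma\le\delta_k\le Ch^\nu$ for $k\ge\kappa$. Finally, a ball of radius $ch$ about 0 contains no site, so (B.2) and (B.3) with $p=1$ give $\sigma\ge c'h^\nu$. □

The next lemma is the theorem of Hirano and Yajima for $T=H_j$, adapted to designs that need not be nested. The argument follows Stein (1993); see also Bevilacqua and Araya (2026).

**Lemma B.4.** *Under the sampling condition, $e_{j,k}/\sigma^2\to j$ for fixed $j,k\ge1$.*

*Proof.* By (A.3) it suffices to bound $e_{j,1}$ from above. Let $w_s$ be the kriging weights for $Y(0)$, and put
$$\xi_h=\Big(y_0-\sum_sw_sy_s\Big)\Big/\sigma,\qquad E_h(\lambda)=\Big(1-\sum_sw_se^{i\lambda\cdot s}\Big)\Big/\sigma .$$
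The unit vector $\xi_h$ lies in the closed span of $\{y_s:s\in D\}$ and is orthogonal to the observations. By the sampling condition and mean square continuity, $\xi_h\to0$ weakly.

Test $\xi_h$ against $g[\psi\cos(\lambda\cdot s)]$ and $g[\psi\sin(\lambda\cdot s)]$, where $\psi\in C_c^\infty$ equals 1 on $D$. This shows that $E_h\to0$ pointwise and locally boundedly. So the probability density $|E_h|^2f$ has vanishing mass on each compact set.

Let $f_j$ be the convolution of $j$ copies of $f$. Lemma B.3 of Hirano and Yajima (2012) states that $f_j(\lambda)/f(\lambda)\to j$ as $|\lambda|\to\infty$. This ratio is also locally bounded. Hence
$$e_{j,1}/\sigma^2\le\sigma^{-2}\Big\|y_0^j-\sum_sw_sy_s^j\Big\|^2=\int|E_h|^2f_j\to j.\qquad\square$$

## Appendix C: Proofs of Theorems 1–3

We first prepare two lemmas.

**Lemma C.1.** *(i) For $T(x)=1\{x>c\}$, $t(N)\asymp N^{-1/2}$. For $T(x)=x+\epsilon|x|$ with $\epsilon\ne0$, $t(N)\asymp N^{-3/2}$.*

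*(ii) Let $T(x)=\frac32x+\sum_ia_i\sin(\omega_ix)/\omega_i$, where $a_i>0$, $\sum_i a_i\le1/2$ and $0<\omega_i\to\infty$. Then $T$ is continuously differentiable, $1\le T'\le2$ and $t(N)\le4/N$. For all large $i$,*
$$t(\omega_i^2/2)\ge a_i^2/(3\omega_i^2).$$

*Proof.* (i) Let $U,V$ be standard bivariate normal with correlation $\rho$. For the indicator,
$$(1-\rho)\sum_{N\ge0}t(N)\rho^N=\sum_jb_j(1-\rho^j)=P(U>c\ge V)=\int_\rho^1\frac{e^{-c^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr.$$
This is asymptotic to a constant times $\sqrt{1-\rho}$ as $\rho\to1$. Since $t$ is monotone, the Tauberian theorem for power series (Feller 1971, Section XIII.5) gives $t(N)\sim CN^{-1/2}$.

For the kink, $T'=\sum_j j\alpha_jH_{j-1}$ is an affine function of an indicator. Hence $\sum_{j>N}jb_j\sim C'N^{-1/2}$. This gives the upper bound on $t(N)$, and the block $N<j\le2N$ gives the lower bound.

(ii) The differentiated series converges uniformly, and $Nt(N)\le E[T'(Y(0))^2]\le4$. The $j$-th Hermite coefficient of $\sin\omega x$ is $(-1)^{(j-1)/2}e^{-\omega^2/2}\omega^j/j!$ for odd $j$. Its sign does not depend on $\omega$. So for each $i$ and each odd $j$,
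$$b_j\ge a_i^2\omega_i^{-2}\,e^{-\omega_i^2}\omega_i^{2j}/j! .$$
A Poisson variable with mean $\omega_i^2$ is odd and exceeds $\omega_i^2/2$ with probability tending to $1/2$. □

**Lemma C.2.** *In the lattice design, let $1\le k<\nu$ and let $L\ge1$ be an integer. For all small $h$ and all $j$,*
$$e_{j,k}\le C_L\{jh^{2\nu}+(jh^{2k})^L\}.$$

*Proof.* We apply Richardson extrapolation to tensor powers. Since $e_{j,k}\le1$, assume $jh^{2k}\le1$. Put $Q=m^2L$ and $c_l=(-1)^{l-1}\binom Ql$. Then $\sum_{l=1}^Qc_lP(l)=P(0)$ for every vector-valued polynomial $P$ of degree less than $Q$.

For $1\le l\le Q$ define
$$u_l=\sum_{i=1}^k(-1)^{i-1}\binom kiy_{ilhe_1},\qquad w_l=u_l-y_0,\qquad v_l=\frac{u_l}{\langle u_l,y_0\rangle}-y_0 .$$
Up to sign, $w_l$ is a $k$-th difference, and $\int|\lambda|^{2k}f<\infty$. Hence $\|w_l\|=O(h^k)$. It follows that $v_l$ is defined for small $h$, with $v_l\perp y_0$ and $\|v_l\|=O(h^k)$.

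Interpolate $i\mapsto y_{ihe_1}$ at $i=0,\dots,m$ by a polynomial of degree at most $m$. By Lemma B.2 the error is $O(h^\nu)$ at each integer $0\le i\le kQ$. Thus $w_l=W(l)+O(h^\nu)$, where $W$ is an $\mathcal H$-valued polynomial of degree at most $m$ with $W(0)=0$.

The polynomial map
$$G(w)=(w-\langle w,y_0\rangle y_0)\sum_{r=0}^{m-1}(-\langle w,y_0\rangle)^r$$
is Lipschitz on the unit ball, and $v_l=G(w_l)+O(h^{k(m+1)})$. Consequently $v_l=\pi(l)+O(h^\nu)$, where $\pi=G\circ W$ has degree at most $m^2$ and $\pi(0)=0$.

For $1\le p<L$ we have $\sum_lc_l\pi(l)^p=0$, and so $\|\sum_lc_lv_l^p\|\le Ch^{\nu+k(p-1)}$. For $p\ge L$ we use $\|\sum_lc_lv_l^p\|\le2^Q(Ch^k)^p$.

Each $y_0+v_l$ lies in some $V_S$ with $|S|=k$, and $\sum_l c_l=1$. By (A.1),
$$\begin{aligned}e_{j,k}&\le\Big\|\sum_lc_l(y_0+v_l)^j-y_0^j\Big\|^2=\sum_{p=1}^j\binom jp\Big\|\sum_lc_lv_l^p\Big\|^2\\&\le C^2jh^{2\nu}\sum_{1\le p<L}(jh^{2k})^{p-1}+4^Q\sum_{p\ge L}\frac{(C^2jh^{2k})^p}{p!}.\end{aligned}$$
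This proves the assertion because $jh^{2k}\le1$. □

**Proof of Theorem 1**

The upper bound is in (2). By stationarity, (B.2) and (B.3), each of the $n+1$ variables at the sites and the target has conditional variance at least $\eta=cq^{2\nu}$ given the others. In particular, $\delta_k^2\ge\eta$.

Put $x=j\delta_k^2$, so that $j\le x/\eta$. Lemma A.2 gives
$$1-e_{j,k}\le(4n^2x/\eta^2)^{k(k+1)/2}e^{-x}.$$
For a sufficiently large $C$, this is at most $1/2$ whenever $x>C\log(2n/q)$. Now apply (A.2). □

**Proof of Theorem 2**

The values of $\kappa$ were obtained in Lemma B.3.

(a) Lemma B.3 gives $\delta_k^2\le C\sigma^2$, so $M_k\le C'M_\infty$ by (2). Also $e_{j,k}/\sigma^2\le Cj$ by (A.3). If $T\in W^{1,2}$, Lemma B.4 and dominated convergence show that both $M_k/\sigma^2$ and $M_\infty/\sigma^2$ tend to $\sum_j jb_j$.

(b) We construct $k$-covers of cost $o(h^{-2\nu})$. Fix $\epsilon>0$ and define radii $0=R_0<R_1<\dots<R_{k+1}$ recursively.

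Given $R_i$, consider the finitely many sets $U\subset X\cap\{|x|\le R_i\}$ with $|U|\le k$, including the empty set. Since $k<\kappa$, there is $p_U\in\Pi_m$ that vanishes on $U$ and has $p_U(0)=1$. By Lemma B.1, choose $\varphi_{i,U}=p_U\psi_{i,U}\in C_c^\infty$ with
$$\varphi_{i,U}(0)=1,\qquad\sum_U|\varphi_{i,U}|_\nu^2\le\epsilon .$$
Take $R_{i+1}>R_i$ so large that all these functions vanish outside the ball of radius $R_{i+1}$.

A set $S\subset X$ with $|S|\le k$ misses one of the $k+1$ shells $\{R_i<|x|\le R_{i+1}\}$. For that $i$ and $U=S\cap\{|x|\le R_i\}$, the function $\varphi_{i,U}$ vanishes on all of $S$. Hence the vectors $g[\varphi_{i,U}(\cdot/h)]$ form a $k$-cover for $X_h$. By (B.1), its cost $B$ satisfies $\limsup_{h\to0} h^{2\nu}B\le(k+1)\epsilon$.

Since $\epsilon$ is arbitrary, Lemma A.1 gives numbers $N_h=o(h^{-2\nu})$, not depending on $T$, such that
$$M_k\ge\tfrac34t(N_h).$$
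Increasing them if necessary, we may assume that $N_h\to\infty$.

For an indicator, Lemma C.1(i), (1) and (2) give $M_k\ge cN_h^{-1/2}$ and $M_\infty\asymp h^\nu$. Hence the ratio diverges.

Next choose $h_i\to0$ with $N_{h_i}h_i^{2\nu}\le8^{-i}$. Take $T$ as in Lemma C.1(ii) with $a_i=2^{-i-1}$ and $\omega_i^2=2N_{h_i}$. At $h=h_i$ we have $M_k\ge c\,2^ih_i^{2\nu}$, while $M_\infty\le4\sigma^2\le Ch_i^{2\nu}$. □

**Proof of Theorem 3**

(a) Consider all polynomials
$$p(s)=\prod_{i=1}^k\Big(1-\frac{s_{a_i}}{hz_i}\Big),\qquad a_i\in\{1,\dots,d\},\quad z_i\in\mathbb Z,\quad1\le|z_i|\le1/h .$$
Every site has a nonzero coordinate of the form $hz$ with $1\le|z|\le1/h$. So any $k$ sites are zeros of one of these polynomials, and the vectors $g[p\chi]$ form a $k$-cover. By (B.2) with $r=1$, $\|g[p\chi]\|\le C\prod_i(h|z_i|)^{-1}$. The cost is therefore at most
$$C^2h^{-2k}\Big(d\sum_{z\ne0}z^{-2}\Big)^k=O(h^{-2k}).$$
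Lemma A.1 gives
$$e_{j,k}\ge3/4\qquad\text{for }j>C_1h^{-2k}, \tag{C.1}$$
which proves the lower bound.

The upper bound follows from (A.2), Lemma C.2 and $e_{j,k}\le1$, since $M_\infty\asymp\Psi(h^{2\nu})$ by (2) and Lemma B.3.

(b) Take $L>\beta$. By (a) and (1), $M_k\asymp M_\infty+h^{2k\beta}$. If $\beta>1$, then $M_\infty\asymp h^{2\nu}$. If $\beta\le1$, then $k\beta<\nu$ and $M_\infty=O(h^{2\nu\beta}\log(1/h))=o(h^{2k\beta})$.

(c) Put $\theta=\nu/k>1$. Suppose first that $t(N)=o(N^{-\theta})$. Then $T\in W^{1,2}$. For $L>\theta$, (1) shows that the sum in (a) is $o(h^{2\nu})$. Use Lemma B.4 for $j\le J$ and Lemma C.2 for $j>J$. This gives
$$\limsup_{h\to0}M_k/\sigma^2\le\sum_{j\le J}jb_j+C\sum_{j>J}jb_j .$$
Let $J\to\infty$. Efficiency follows because $M_\infty/\sigma^2\to\sum_j jb_j$.

Conversely, suppose that $M_k/M_\infty\to1$, and put $N=C_1h^{-2k}$. By (C.1), $t(N)\le C\Psi(N^{-\theta})$ for all large $N$. If $t(N)=O(N^{-\beta})$ with $0<\beta<1$, then $\Psi(u)=O(u^\beta)$ by (1), and so $t(N)=O(N^{-\beta\theta})$.

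Let $\beta^*$ be the supremum of all $\beta$ with $t(N)=O(N^{-\beta})$. By assumption $\beta^*>0$, and we have just shown that $\beta^*\ge\theta\min(\beta^*,1)$. Hence $\beta^*>1$ and $T\in W^{1,2}$. By (A.2), (A.3) and (C.1),
$$\tfrac34t(N)\le M_k-M_\infty+\sigma^2\sum_{j>N}jb_j=o(\sigma^2)=o(N^{-\theta}).\qquad\square$$

## Appendix D: Proof of Theorem 4

Write $\gamma=\gamma_k$. For $1\le i\le k$ put
$$u_i=\prod_{l=i}^{k-1}\frac{\tau(d-l)}{\tau(d-l)+d},\qquad r_i=\gamma-\tau(1-u_i),\qquad\ell_i=h^{1-u_i}.$$
Then $0<u_1<\dots<u_k=1$, $r_1=1$ and $r_k=\gamma$. For $i<k$,
$$h^{r_i}\ell_i^\tau=h^\gamma,\qquad(d-i)(r_{i+1}-r_i)=du_i. \tag{D.1}$$

Almost surely, any $d$ sites are linearly independent. For distinct sites $x_1,\dots,x_i$, write their affine hull as $x_1+E_i$, where $\dim E_i=i-1$. Let $p_i$ be its nearest point to 0, and put $\rho_i=|p_i|>0$. If $x_{i+1}=x_1+e+z$ with $e\in E_i$ and $z\perp E_i$, then
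$$\rho_{i+1}=\rho_i\sin\angle(z,p_i). \tag{D.2}$$
Both $z$ and $p_i$ lie in $E_i^\perp$, which has dimension $d-i+1$. In this space the directions with $\sin\angle(z,p_i)\le\phi$ have measure of order $\phi^{d-i}$ for $0<\phi\le1$.

**Lemma D.1.** *$h^\gamma/\delta_k$ is bounded in probability.*

*Proof.* Order $k$ sites so that $|x_1|\le\dots\le|x_k|$, and call this set $S$. Put $r=|x_{i+1}|$ if $i<k$, and $r=1$ if $i=k$. The function $(1-p_i\cdot s/\rho_i^2)\chi(s/r)$ equals 1 at 0 and vanishes on $S$. Since $\rho_i\le r$, (B.2) and (B.3) give
$$\operatorname{dist}(y_0,V_S)\ge c\rho_i|x_{i+1}|^\tau\quad(i<k),\qquad\operatorname{dist}(y_0,V_S)\ge c\rho_k. \tag{D.3}$$

Call a tuple $(x_1,\dots,x_i)$ of distinct sites, ordered by norm, *admissible* if $c\rho_l|x_{l+1}|^\tau\le h^\gamma$ for all $l<i$. If $\delta_k\le h^\gamma$, an optimal $k$-tuple is admissible by (D.3).

Given constants $c_1,\dots,c_{i-1}>0$, let $N_i(\rho)$ be the expected number of admissible $i$-tuples with $\rho_l>c_lh^{r_l}$ for all $l<i$ and $\rho_i\le\rho$. We claim that
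$$N_i(\rho)\le K_i(\rho/h^{r_i})^{d-i+1}\qquad\text{for all }\rho>0, \tag{D.4}$$
where $K_i$ depends on $c_1,\dots,c_{i-1}$ but not on $h$ or $\rho$.

For $i=1$ this holds because the intensity is $h^{-d}$. Suppose it holds for some $i<k$, and consider a tuple with $\rho_i=v$. An admissible extension has $|x_{i+1}-x_1|\le C(h^\gamma/v)^{1/\tau}$. By (D.2), the extensions with $\rho_{i+1}\le\rho$ fill a volume of at most $C(h^\gamma/v)^{d/\tau}(\rho/v)^{d-i}$.

Expected numbers of tuples of distinct Poisson points are integrals against the product intensity (Last and Penrose 2017, Chapter 4). Therefore
$$N_{i+1}(\rho)\le Ch^{-d}\int_{v>c_ih^{r_i}}(h^\gamma/v)^{d/\tau}(\rho/v)^{d-i}\,dN_i(v).$$
Split the integral into dyadic intervals and apply (D.4). The resulting bounds form a geometric series with ratio $2^{1-d/\tau}<1$. By (D.1),
$$N_{i+1}(\rho)\le K_{i+1}h^{-du_i}(\rho/h^{r_i})^{d-i}=K_{i+1}(\rho/h^{r_{i+1}})^{d-i}.$$
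This proves (D.4).

Given $\epsilon>0$, choose $c_1,\dots,c_k$ successively so that $K_ic_i^{d-i+1}\le\epsilon/k$. With probability at least $1-\epsilon$, every admissible $k$-tuple then has $\rho_i>c_ih^{r_i}$ for all $i$. On this event, (D.3) gives $\delta_k\ge\min(1,cc_k)h^\gamma$ as long as $n\ge k$. Finally, $P(n\ge k)\to1$. □

**Lemma D.2.** *$\delta_k/h^\gamma$ is bounded in probability.*

*Proof.* Fix $K\ge1$. Choose a site $x_1$ with $|x_1|\le Kh$. For $i<k$, choose a site $x_{i+1}=x_1+e+z$, where $e\in E_i$ and $z\perp E_i$ satisfy
$$|e|\le\ell_i\le|z|\le2\ell_i,\qquad\sin\angle(z,p_i)\le Kh^{r_{i+1}-r_i}.$$
By (D.1), this region has volume at least $cKh^d$ for small $h$. It lies in the shell $\ell_i/2\le|x|\le4\ell_i$. For small $h$, these shells and the ball of radius $Kh$ are disjoint subsets of $D$. By independence of the Poisson process on disjoint sets, all choices are possible with probability at least $1-ke^{-cK}$.

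On this event, $\rho_i\le K^ih^{r_i}$ by (D.2). Constants below may depend on $K$. Let $\nabla y$ be the mean square gradient at 0, and put $R(x)=y_x-y_0-x\cdot\nabla y$. Since $1<\nu<2$,
$$\|R(x)\|^2=\int|e^{i\lambda\cdot x}-1-i\lambda\cdot x|^2f(\lambda)\,d\lambda\le C|x|^{2\nu}.$$

Let $J:x_1+E_k\to\mathcal H$ be the affine map with $J(x_i)=R(x_i)$ for all $i$, and let $J'$ be its linear part. We show by induction that $J'$ has norm $O(\ell_i^\tau)$ on $E_{i+1}$, starting from $E_1=\{0\}$. For the decomposition $x_{i+1}=x_1+e+z$, the induction hypothesis gives
$$J'z=R(x_{i+1})-R(x_1)-J'e=O(\ell_i^\nu).$$
The induction step follows because $z\perp E_i$ and $|z|\ge\ell_i$.

The point $p_k$ is an affine combination of $x_1,\dots,x_k$. The same combination of $y_{x_1},\dots,y_{x_k}$ equals $y_0+p_k\cdot\nabla y+J(p_k)$. Also $p_1=x_1$, $p_{i+1}-p_i\in E_{i+1}$ and $|p_{i+1}-p_i|\le\rho_i$. Hence, by (D.1),
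$$\delta_k\le C\rho_k+\|R(x_1)\|+\sum_{i<k}\|J'(p_{i+1}-p_i)\|\le C\Big(h^\gamma+h^\nu+\sum_{i<k}h^{r_i}\ell_i^\tau\Big)\le C'h^\gamma.\qquad\square$$

**Proof of Theorem 4**

Lemmas D.1 and D.2 give the assertion about $\delta_k$.

The expected number of pairs within distance $h^3$, among the sites and the target, is $O(h^d)$. Also $n=O_P(h^{-d})$. Thus $\log(2n/q)=O_P(\log(1/h))$.

If $t(N)=N^{-\beta+o(1)}$ with $0<\beta\le1$, then $\Psi(u)=u^{\beta+o(1)}$ by (1). Both bounds in Theorem 1 are therefore $h^{2\beta\gamma_k+o_P(1)}$. The formula for $M_\infty$ follows from (2) and Lemma B.3. □

## References

[1] Beauzamy, B., Bombieri, E., Enflo, P. and Montgomery, H. L. (1990). Products of polynomials in many variables. *Journal of Number Theory*, **36**, 219–245.

[2] Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

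[3] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, second ed. Wiley, New York.

[4] Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, **15**, 502–523.

[5] Guardiano, F. B. and Srivastava, R. M. (1993). Multivariate geostatistics: beyond bivariate moments. In *Geostatistics Tróia '92*, 133–144. Kluwer, Dordrecht.

[6] Hirano, T. and Yajima, Y. (2012). Covariance tapering for prediction of large spatial data sets in transformed random fields. Discussion Paper CIRJE-F-823, revised version, University of Tokyo.

[7] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[8] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[9] Matheron, G. (1976). A simple substitute for conditional expectation: the disjunctive kriging. In *Advanced Geostatistics in the Mining Industry*, 221–236. Reidel, Dordrecht.

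[10] Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statistics & Probability Letters*, **17**, 399–404.

[11] Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, **22**, 118–171.

[12] Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
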